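# Conflict-Free Fair Allocation for Many Agents: Polylogarithmic Approximation in Quasi-Polynomial Time when an Induced Minor Is Excluded

Claude

*Autonomous unpublished manuscript*

## Abstract

In Conflict-free Fair Allocation, $m$ jobs are divided among $n$ agents with additive utilities. Every bundle must be independent in a conflict graph, and the smallest utility of an agent is to be maximized. The known exact algorithms for structured conflict graphs take time exponential in the number of agents. We study approximation for an arbitrary number of agents, in the variant where jobs may stay unassigned. For every fixed graph $F$, we give a deterministic quasi-polynomial-time $O(\log^3 m\log^2 n)$-approximation when the conflict graph excludes $F$ as an induced minor. This covers chordal, cocomparability, $P_t$-free and string graphs, and graphs of bounded clique-width. We also show that a polylogarithmic loss is necessary. Unless NP has quasi-polynomial Las Vegas algorithms, no quasi-polynomial-time algorithm achieves ratio $\log^{1-\epsilon}m$ on cocomparability graphs, or ratio $\log^{1/2-\epsilon}m$ on cographs.

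## 1 Introduction

Max-min allocation, also called the Santa Claus problem, asks for a division of indivisible resources that makes the least satisfied agent as satisfied as possible. When the resources are jobs, some pairs cannot go to the same agent, for example because they overlap in time. Chiarelli et al. [9] model these incompatibilities by a graph on the jobs.

Our starting point is the parameterized study of this model by Bandopadhyay et al. [4]. We consider the optimization forms of their two partial variants.

> **Partial Conflict-free Fair Allocation (P-CFFA)**
>
> **Input:** A set $\mathcal I$ of $m$ jobs, a conflict graph $\mathcal H$ on $\mathcal I$, a set $\mathcal A$ of $n$ agents, and utilities $\mathsf{ut}_a:\mathcal I\to\mathbb Z_{\ge0}$ for $a\in\mathcal A$.
>
> **Task:** Find disjoint independent sets $(S_a)_{a\in\mathcal A}$ of $\mathcal H$ that maximize $\min_a\sum_{j\in S_a}\mathsf{ut}_a(j)$.

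In the size-bounded variant Sb-P-CFFA, the input also contains an integer $s\ge1$, and each bundle has at most $s$ jobs. Setting $s=m$ recovers P-CFFA. A $\rho$-approximation returns an allocation of value at least $\mathrm{OPT}/\rho$. We write $\log x$ for $\max\{1,\log_2x\}$.

Bandopadhyay et al. ask which classes of conflict graphs make the problem tractable. They show that on a hereditary class, Sb-P-CFFA is fixed-parameter tractable in $n+s$ exactly when its one-agent case is fixed-parameter tractable in $s$. For constant $n$, Chiarelli et al. [9, 10] give pseudo-polynomial algorithms for P-CFFA on chordal, cocomparability and convex bipartite graphs, and on graphs of bounded treewidth, clique-width or tree-independence number. All these algorithms are exponential in $n$.

For many agents one has to approximate. Even without conflicts, a ratio below $2$ is NP-hard [5]. In that case Chakrabarty, Chuzhoy and Khanna [6] obtain a polylogarithmic ratio in quasi-polynomial time, and Bamas, Morell and Rohwedder [3] extend this to submodular utilities.

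Conflicts destroy submodularity. Let the value of a set be the largest utility of an independent subset. On a path $xyz$ with unit utilities, job $z$ adds nothing to $\{y\}$ but adds one to $\{x,y\}$. These valuations are still subadditive, so the closest general guarantee is the $O(\sqrt n)$-approximation for subadditive valuations of Chen et al. [8], which needs oracle access to the valuations.

Our main result gives a polylogarithmic ratio under a mild structural assumption. A graph $F$ is an *induced minor* of $G$ if it can be obtained from $G$ by deleting vertices and contracting edges.

**Theorem 1.** *Fix a graph $F$. On conflict graphs that exclude $F$ as an induced minor, P-CFFA and Sb-P-CFFA have a deterministic $O(\log^3m\log^2n)$-approximation. Its running time is $2^{O_F(\log^{12}m)}$ times a polynomial in the input length. This also holds if each agent has her own conflict graph excluding $F$.*

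The ratio does not depend on $F$, and no decomposition or geometric representation of the graph is required. The theorem applies to the following classes, which include all the classes of [9, 10] listed above.

| Conflict graphs | Excluded induced minor |
|---|---|
| interval, chordal | $C_4$ |
| cocomparability, convex bipartite | $C_5$ |
| $P_t$-free, including cographs ($t=4$) | $P_t$ |
| planar, or any proper minor-closed class | a clique |
| string graphs, including outerstring, disk and rectangle graphs | $K_5$ with each edge subdivided once |
| bounded clique-width or tree-independence number | a graph depending on the bound [12, 15] |

The restriction to the partial variants is necessary. If every job must be assigned, even feasibility is NP-hard for three agents and planar conflict graphs, as it is the 3-coloring problem.

The proof has a graph-theoretic part and an allocation part, connected by the following notion. A *grammar* has a finite set of *letters*, a finite set of *symbols* including a start symbol, and rules $X\to w$. Here $X$ is a symbol and $w$ is a possibly empty string of symbols and letters. The size of the grammar is the total length of its rules. A *derivation* is a finite tree obtained from the start symbol by applying rules until no symbol is left unexpanded. Its *size* is its number of nodes, and its *yield* is the multiset of its letters.

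Independent Set is NP-hard on planar graphs, so we cannot expect to construct a small grammar for exactly the independent sets. We show that a small grammar can capture half of each one.

**Theorem 2.** *Fix a graph $F$. Let $G$ have at most $m$ vertices and exclude $F$ as an induced minor, and let $1\le K\le m$. In deterministic time $2^{O_F(\log^{11}m)}$ one can construct a grammar with letters $V(G)$ such that:*

1. *every yield is an independent set of $G$, without repetitions, of size between $K/2$ and $K$;*
2. *every independent set of size $K$ contains the yield of a derivation of size $O(K)$.*

Finally, we show that the ratio in Theorem 1 can be improved only in its exponent.

**Theorem 3.** *Fix $\epsilon>0$, and suppose that NP does not have quasi-polynomial Las Vegas algorithms. Then no deterministic quasi-polynomial-time algorithm approximates P-CFFA within*

1. *$\log^{1-\epsilon}m$ on cocomparability graphs, or*
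2. *$\log^{1/2-\epsilon}m$ on cographs.*

On both classes the one-agent problem is polynomial-time solvable. So the equivalence between one agent and several agents in [4] has no counterpart for constant-factor approximation with many agents.

Under the assumption of Theorem 3, we get a dichotomy. A class closed under induced minors admits a polylogarithmic ratio in quasi-polynomial time if and only if it is not the class of all graphs. Indeed, on all graphs the ratio $m^{1-\epsilon}$ is NP-hard even for one agent [21]. If the class is proper and contains all cographs, its best ratio lies between two fixed positive powers of $\log m$.

**Earlier ideas that we use.** The rounds of augmentation in Section 2 follow the plan of [6], also used in [3]. Lemma 4 is a version of the rounding over dynamic programs of Bamas, Li and Rohwedder [2], who also apply it to the Santa Claus problem without conflicts. Its ingredients are tree balancing [19] and rounding on trees [13, 18]. We prove it in the form we need.

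Theorem 2 recursively cuts an unknown solution, as Adamaszek, Har-Peled and Wiese [1] do for polygons. Vertices with heavy neighborhoods play a similar role in Chudnovsky et al. [11]. We find the cuts by combining the separator theorem of Korhonen and Lokshtanov [16] with a standard boosting argument, as in [20].

Theorem 3 rests on the hardness of Group Steiner Tree [14]. It passes to a coverage problem in the manner of Chekuri and Pál [7].

## 2 Proof of Theorem 1

In this section we assume Theorem 2. We first show how to find a few derivations that use every letter a constant number of times on average.

**Lemma 4.** *For all $N,\mu\ge2$ there is a positive integer $t=O(\log N\log\mu)$ with the following property. Given a grammar of size $g$ with $\mu$ letters, a deterministic algorithm running in time $(g\mu)^{O(\log N)}$ either*

- *correctly reports that no derivation of size at most $N$ has a yield without repetitions, or*
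- *returns $t$ derivations in which every letter occurs at most $4t$ times in total.*

*Proof.* By adding symbols, we may assume that every rule has the form $X\to YZ$, $X\to Y$, $X\to j$ with $j$ a letter, or $X\to\varnothing$. A derivation of size $N$ now corresponds to one with at most $3N$ rule applications.

**Balancing.** A *formula* is a rooted tree with AND nodes, OR nodes, and leaves that carry at most one letter. A *selection* contains the root, one child of each selected OR node, and all children of each selected AND node. Its yield is the multiset of letters on its leaves.

A *piece* of type $(X;\mathcal Y)$ is a partial derivation from $X$, with at least one rule application, whose unexpanded symbols form the multiset $\mathcal Y$. We call these symbols its *holes*.

For $|\mathcal Y|\le3$ and $d\ge1$, let $\Phi_d(X;\mathcal Y)$ be the formula whose root is an OR node with the following children.

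- There is a leaf for each rule that is by itself a piece of type $(X;\mathcal Y)$. It carries the letter of that rule, if any.
- If $d>1$, there is an AND node for each symbol $Z$ and each split $\mathcal Y=\mathcal Y_1\uplus\mathcal Y_2$ with $|\mathcal Y_1|\le2$. Its children are copies of $\Phi_{d-1}(X;\mathcal Y_1\uplus\{Z\})$ and $\Phi_{d-1}(Z;\mathcal Y_2)$.

Every selection describes a piece of the given type with the same yield.

Conversely, consider a piece with $k\ge2$ rule applications and at most two holes. The applications form a tree of maximum degree three. Some edge splits it into two pieces with at most $(2k+1)/3\le5k/6$ applications and at most three holes each.

If a piece has three holes, take a lowest application with at least two holes below it. It has exactly two, so it is not the root. Cutting above it gives two pieces with two holes each.

Thus two levels of cutting shrink the pieces by a factor $5/6$ and restore the bound of two holes. Put $D=2\lceil\log_{6/5}(3N)\rceil+1$ and $\Phi=\Phi_D(\text{start};\varnothing)$. Every derivation with at most $3N$ applications is described by a selection of $\Phi$. The formula has size $(2g)^{O(D)}$, and each downward path contains at most $D$ OR nodes.

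**Rounding.** Solve the following linear program, with a variable $x_\nu\ge0$ for each node $\nu$ of $\Phi$. The root has value $1$. The value of an OR node is the sum of the values of its children. Each child of an AND node has the value of its parent. Finally, for each node $\nu$ and letter $j$,

$$\sum_{\text{leaves }\lambda\text{ in the subtree of }\nu\text{ carrying }j}x_\lambda\ \le\ x_\nu. \tag{1}$$

A selection without repeated letters gives a feasible solution. So if the program is infeasible, we make the first report.

Otherwise delete all nodes of value zero. Let every OR node $\nu$ independently choose a child $\nu'$ with probability $x_{\nu'}/x_\nu$. Fix a letter $j$. Let $L_\nu$ count its occurrences in the resulting selection of the subtree of $\nu$, and put $\ell_\nu=\mathbb E L_\nu$. By (1), $\ell_\nu\le1$.

Let $\beta_d=1/(2D-d)$ for $0\le d\le D$. We claim that if downward paths from $\nu$ contain at most $d$ OR nodes, then

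$$\mathbb E\,e^{\beta_0L_\nu}\le e^{\beta_d\ell_\nu}. \tag{2}$$

This is clear at a leaf, and it passes to an AND node by independence. At an OR node whose children $\nu_i$ have probabilities $p_i$, induction and convexity give

$$\mathbb E\,e^{\beta_0L_\nu}\le\sum_ip_ie^{\beta_{d-1}\ell_{\nu_i}}\le1+\ell_\nu\left(e^{\beta_{d-1}}-1\right)\le e^{\beta_d\ell_\nu}.$$

The last step uses $e^{\beta_{d-1}}-1\le\beta_{d-1}/(1-\beta_{d-1})=\beta_d$. This proves (2).

Draw $t=\lceil3D\ln\mu\rceil$ independent selections, and let $L(j)$ be the total number of occurrences of $j$. For $z=1+1/(2D)\le e^{\beta_0}$, inequality (2) gives

$$\mathbb E\sum_jz^{L(j)}\le\mu e^{t/D}.$$

This expectation can be computed exactly from the leaves upward, also after some choices have been fixed. The method of conditional expectations therefore finds selections for which the sum is at most $\mu e^{t/D}$. Since $\ln z\ge1/(3D)$, every letter has $L(j)\le3D\ln\mu+3t\le4t$. ∎

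We now turn to the allocation problem. We may assume that $m\ge2$ and $n,s\le m$. Given a target $\eta>0$, the algorithm will either find an allocation of value $\eta/O(\log^3m\log^2n)$ or correctly report that $\mathrm{OPT}<\eta$. Trying all powers of two up to the total utility then proves the theorem.

### Parameters

Let $t=O(\log^2m)$ be given by Lemma 4 for $\mu=m$ and $N=cm$, where $c$ is a sufficiently large absolute constant. Put

$$R=\lfloor8\ln n\rfloor+1,\qquad\delta=\frac1{6R},\qquad K_0=\frac{64t}{\delta^2},\qquad\tau=\frac{\eta}{1+\frac12+\dots+\frac1m}.$$

We will give every agent utility at least $\tau/K_0=\eta/O(\log^3m\log^2n)$.

Let $V_{a,K}=\{j:\mathsf{ut}_a(j)\ge\tau/K\}$, and call the jobs of $V_{a,K_0}$ *big* for $a$. For each integer $K$ with $K_0\le K\le s$, let $\Gamma_{a,K}$ be the grammar of Theorem 2 for size $K$ and the conflict graph of $a$ restricted to $V_{a,K}$.

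Suppose that $\mathrm{OPT}\ge\eta$. In a bundle of utility at least $\eta$, there is a $K$ such that the $K$-th most valuable job has utility at least $\tau/K$. Otherwise the utilities would sum to less than $\eta$. Hence there are disjoint sets $S_a^*$, one per agent, each of which is either

- a single job that is big for $a$, or
- an independent $K$-element subset of $V_{a,K}$, for some $K_0\le K\le s$.

### Algorithm

We maintain an allocation in which every agent is of one of three kinds.

- A *waiting* agent holds nothing.
- A *single* agent holds one job that is big for her.
- A *plural* agent $a$ has a label $K$ with $K_0\le K\le s$. She holds an independent set $B_a\subseteq V_{a,K}$ with

$$\frac{\delta K}{32t}\le|B_a|\le K. \tag{3}$$

Single and plural agents have utility at least $\tau/K_0$. Moreover, (3) implies $\delta|B_a|\ge2$.

Initially all agents are waiting. We perform rounds as long as the set $T$ of waiting agents is nonempty. A round has four steps.

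**Step 1: find derivations.** Build a grammar whose letters are the jobs. It has a symbol $\langle a\rangle$ for each waiting or single agent, a symbol $\langle j\rangle$ for each job, and the following rules.

- The start symbol expands to the string of all $\langle a\rangle$ with $a\in T$.
- If $j$ is big for $a$, there is a rule $\langle a\rangle\to\langle j\rangle$.
- For $K_0\le K\le s$, a *bundle rule* expands $\langle a\rangle$ to the start symbol of a private copy of $\Gamma_{a,K}$. In this copy, each letter $j$ is replaced by $\langle j\rangle$.
- If a single agent $b$ holds $j$, there is a rule $\langle j\rangle\to j\,\langle b\rangle$. Otherwise there is a rule $\langle j\rangle\to j$.

Apply Lemma 4. If it makes the first report, we stop and report that $\mathrm{OPT}<\eta$. Otherwise we have $t$ derivations in which each job occurs at most $4t$ times in total.

Call an agent $a$ *opened* if a bundle rule is applied to $\langle a\rangle$ somewhere in these derivations. For each opened agent, fix one such application. Let $K(a)$ be its value of $K$, and let $C_a$ be the set of jobs produced by that copy of $\Gamma_{a,K(a)}$. Then $C_a\subseteq V_{a,K(a)}$ is independent and $K(a)/2\le|C_a|\le K(a)$. Put

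$$k_a=\left\lfloor\frac{\delta|C_a|}{4t}\right\rfloor\ge\frac{\delta K(a)}{16t}. \tag{4}$$

**Step 2: build a fractional flow.** Form a network on the agents, the jobs, a source, a sink, and an extra vertex $a^*$ for each opened agent. Each job has vertex capacity one. The arcs are as follows, and they are uncapacitated unless stated otherwise.

- The source has an arc of capacity one to each $a\in T$, and an arc of capacity $k_a$ to each $a^*$.
- Each $a^*$ has arcs to the jobs of $C_a$.
- Each waiting or single agent has arcs to her big jobs. If she is opened, she also has an arc to the sink.
- Each job has an arc to the agent holding it, or to the sink if it is unassigned.
- Each plural agent has an arc to the sink, whose capacity is set in Step 3.From an occurrence of $\langle a\rangle$ or $\langle j\rangle$, follow its derivation downward, alternating between agents and jobs. Stop at an agent to which a bundle rule is applied, or at a job not held by a single agent. This describes a walk in the network that extends to the sink.

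We use two families of such walks, each extended back to the source.

- A *top walk* starts at a child $\langle a\rangle$ of the start symbol. Each $a\in T$ has $t$ top walks. Send $1/(4t)$ units along each.
- A *bundle walk* starts with $a^*$ and continues from $\langle j\rangle$, for a job $j\in C_a$ in the fixed application. Send $k_a/|C_a|\le\delta/(4t)$ units along each.

Different visits to a job correspond to different occurrences of its letter. So each job is visited at most $4t$ times. It therefore carries at most one unit of flow, of which at most $\delta$ comes from bundle walks. The flow saturates every arc into a vertex $a^*$, and it sends $1/4$ to each waiting agent.

**Step 3: make the flow integral.** Call a plural agent $b$ *evicted* if the top walks bring her more than $\delta|B_b|$ units. Give her arc to the sink capacity $|B_b|$ if she is evicted, and $\lceil2\delta|B_b|\rceil$ otherwise. Bundle walks bring her at most $\delta|B_b|$ units, so the flow respects these capacities.

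All capacities are integers. Impose the lower bound $k_a$ on the arc into each $a^*$, and compute an integral maximum flow. It sends $k_a$ units to each $a^*$ and at least $|T|/4$ units to $T$. Discard its cycles and decompose it into job-disjoint paths.

**Step 4: reassign.** Give each job on a path to the preceding vertex, where a job given to $a^*$ goes to $a$. Each opened agent $a$ keeps only the $k_a$ jobs received through $a^*$, and becomes plural with label $K(a)$. Any other waiting agent who received a job becomes single. Each evicted agent releases all her jobs and becomes waiting.

### Correctness

**Claim 5.** *If $\mathrm{OPT}\ge\eta$, the algorithm never stops in Step 1.*

*Proof.* Expand each $\langle a\rangle$ according to $S_a^*$. Use its big job, or use the derivation of a subset of $S_a^*$ given by Theorem 2.

Each job is reached from at most one agent, because the sets $S_a^*$ are disjoint. A single agent is reached only from the job she holds. A waiting agent is reached only from the start symbol. Hence no agent or job is reached twice. The expansion terminates, repeats no letter, and has size $O(n+m)\le N$. ∎

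**Claim 6.** *There are at most $R$ rounds, and every agent is of one of the three kinds after each round.*

*Proof.* Consider one of the first $R$ rounds, and assume that the conditions hold at its start.

If the job of a single agent lies on a path, that path continues through her. She then either takes another big job or is opened. Likewise, a waiting agent who starts a path takes a big job or is opened. So at least $|T|/4$ agents stop waiting.

The top walks carry $|T|/4$ units in total, and each evicted agent $b$ receives more than $\delta|B_b|\ge2$ of them. Hence at most $|T|/8$ agents are evicted, and at most $7|T|/8$ agents are waiting after the round.

A plural agent $b$ who is not evicted loses at most $\lceil2\delta|B_b|\rceil\le3\delta|B_b|$ jobs. She has therefore kept at least a fraction $(1-3\delta)^R\ge1/2$ of the bundle with which she last became plural. Together with (4), this gives (3).

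Finally, $(7/8)^Rn<1$, so nobody is waiting after $R$ rounds. ∎

### Running time

The grammar of Step 1 has size $2^{O_F(\log^{11}m)}$, so Lemma 4 takes time $2^{O_F(\log^{12}m)}$. This dominates the other steps. The conflict graph of an agent is used only in her own grammars $\Gamma_{a,K}$, so these graphs may differ between agents. This proves Theorem 1. ∎

**Remark 7.** The same proof handles bipartite graphs and line graphs, although these classes exclude no induced minor.

1. Suppose that the jobs come partitioned into $q$ parts, each inducing a graph that excludes $F$. Restrict each optimal bundle to its best part, and use bundle rules for every part. The ratio grows by a factor $q$. For bipartite graphs, take $q=2$.

2. Suppose that $\mathcal H$ has no induced $K_{1,k+1}$, and use the grammars for edgeless graphs. In the copy for agent $a$, let each $\langle j\rangle$ be accompanied by a symbol $\langle a,v\rangle$ for every neighbor $v$ of $j$. This symbol expands to any one of $k$ new letters $(a,v,i)$. An independent set contains at most $k$ neighbors of $v$, so Claim 5 still holds, with $N$ and $\mu$ polynomial in $m$. Each $\mathcal H[C_a]$ now has maximum degree at most $4tk$. Replace $C_a$ by a greedily chosen independent subset of size at least $|C_a|/(4tk+1)$. Divide the lower bounds in (3) and (4) by $4tk+1$, and multiply $K_0$ by it. The ratio becomes $O(k\log^5m\log^2n)$. For line graphs, take $k=2$.

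## 3 Proof of Theorem 2

A *separation* of a graph is a partition $(A,X,B)$ of its vertices with no edge between $A$ and $B$.

Korhonen and Lokshtanov [16] prove that a graph with $E$ edges that excludes a fixed induced minor has a balanced separator of size $O(\sqrt E+1)$. The algorithm of Leighton and Rao [17] finds one at the cost of a logarithmic factor and a slightly weaker balance. Together they give the following.

**Proposition 8** ([16, 17]). *Fix a graph $F'$. Given a graph with $N$ vertices and $E$ edges that excludes $F'$ as an induced minor, one can find in deterministic polynomial time a separation with $|A|,|B|\le3N/4$ and $|X|=O_{F'}((\sqrt E+1)\log N)$.*

To use this with vertex weights, we replace vertices by cliques. A *blow-up* of $G$ has a nonempty clique for each vertex of $G$. Two of these cliques are completely joined if their vertices are adjacent, and have no edges between them otherwise. The next lemma uses a subdivision argument of the kind in [16].

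**Lemma 9.** *Let $F'$ be obtained from $F$ by subdividing every edge once. If $G$ excludes $F$ as an induced minor, then every blow-up of $G$ excludes $F'$.*

*Proof.* Suppose that a blow-up contains $F'$ as an induced minor. Project its branch sets to connected sets $Z_x\subseteq V(G)$, for $x\in V(F')$. Say that two sets *touch* if they intersect or are joined by an edge. For $x\ne y$, the sets $Z_x$ and $Z_y$ touch exactly when $xy\in E(F')$.

Consider an edge $uv$ of $F$, subdivided by $p$. Take a shortest path from $Z_u$ to $Z_v$ in $G[Z_u\cup Z_p\cup Z_v]$. Its interior lies in $Z_p\setminus(Z_u\cup Z_v)$. Thus it touches no $Z_w$ with $w\in V(F)\setminus\{u,v\}$, and no interior chosen for another edge.

For each edge, add this interior to one of $Z_u$ and $Z_v$. The enlarged sets are disjoint and connected, and two of them are adjacent exactly when their vertices are adjacent in $F$. So $F$ is an induced minor of $G$, a contradiction. ∎

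Assume that $m\ge2$, and put

$$d_0=\lceil\log_{8/7}m\rceil,\qquad\xi=\frac1{20d_0},\qquad\gamma=\frac1{\lceil C\log^4m\rceil},$$

where $C$ is sufficiently large in terms of $F$. In particular, $\gamma\le\xi/2$.

The next lemma is the main step. The graph may be dense, but it is sparse under any measure that resembles the uniform measure on a large independent set. Such a measure can be reached with few guesses.

**Lemma 10.** *For every $U\subseteq V(G)$, one can compute in time $2^{O_F(\log^{10}m)}$ a family $\mathcal S(U)$ of separations of $G[U]$ with the following property. For every independent set $S\subseteq U$ with $|S|\ge1/\gamma$, some $(A,X,B)\in\mathcal S(U)$ satisfies*

$$|S\cap X|\le\xi|S|\qquad\text{and}\qquad|S\cap A|,\ |S\cap B|\le\tfrac78|S|.$$

*Proof.* Assume that $U\ne\varnothing$. Closed neighborhoods $N[v]$ are taken in $G[U]$.

**A separation for each measure.** Let $\pi$ be a positive rational probability measure on $U$. Call $v$ *heavy* if $\pi(N[v])>2\gamma$. Put $M=m/\gamma$. Delete the heavy vertices, and blow up each other vertex $v$ into $\lceil M\pi(v)\rceil$ vertices.

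The blow-up has at most $M+m=(1+\gamma)M$ vertices and maximum degree at most $2\gamma M+m=3\gamma M$. So it has at most $3\gamma M^2$ edges. By Lemma 9 and Proposition 8, we find a separation $(A^+,X^+,B^+)$ of it with $|A^+|,|B^+|\le\frac34(1+\gamma)M$ and

$$|X^+|/M=O_F(\sqrt\gamma\log M)\le\xi/2.$$

The last inequality holds by the choice of $C$.

Put a non-heavy vertex in $A_\pi$ if its clique meets $A^+$, in $B_\pi$ if its clique meets $B^+$, and in $X_\pi$ otherwise. No clique meets both $A^+$ and $B^+$, and no edge joins $A_\pi$ to $B_\pi$. Furthermore,

$$\pi(X_\pi)\le\frac\xi2,\qquad\pi(A_\pi),\ \pi(B_\pi)\le\frac34(1+\gamma)+\frac\xi2. \tag{5}$$

The *separation of $\pi$* has sides $A_\pi$ and $B_\pi$. Its separator consists of $X_\pi$ and the heavy vertices.

**The family.** The *tests* of $\pi$ are the sets $A_\pi$, $B_\pi$, $X_\pi$, and $U\setminus N[v]$ for $v\in U$. To *update* $\pi$ on a test $Y$, multiply its values on $Y$ by $1+\gamma$ and normalize.

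Starting from the uniform measure on $U$, enumerate all sequences of at most $2\gamma^{-2}\ln m$ updates, each on a test of the current measure. Let $\mathcal S(U)$ consist of the separations of all measures obtained. Each measure has at most $m+3$ tests, so the running time is as claimed.

**Correctness.** Let $\sigma$ be the uniform measure on $S$. As long as some test $Y$ has $\sigma(Y)>\pi(Y)+\gamma$, update on $Y$. The potential

$$\Psi(\pi)=\sum_v\sigma(v)\ln\frac1{\pi(v)}$$

is nonnegative and is initially at most $\ln m$. Each update changes it by

$$\ln(1+\gamma\pi(Y))-\sigma(Y)\ln(1+\gamma)\le\gamma\pi(Y)-\gamma\sigma(Y)+\frac{\gamma^2}2<-\frac{\gamma^2}2.$$

The process therefore stops at one of the enumerated measures $\pi$. There, $\sigma(Y)\le\pi(Y)+\gamma$ for every test $Y$.

For $v\in S$, independence gives $\sigma(N[v])=1/|S|\le\gamma$. The test $U\setminus N[v]$ then shows that $\pi(N[v])\le2\gamma$. Hence no vertex of $S$ is heavy.

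By (5) and the other three tests, the separator of $\pi$ has $\sigma$-measure at most $\xi/2+\gamma\le\xi$. Each side has $\sigma$-measure at most $\frac34(1+\gamma)+\xi/2+\gamma\le\frac78$. ∎

### The grammar

We use symbols $[U,p,d]$ with $U\subseteq V(G)$, $0\le p\le K$ and $0\le d\le d_0$. Only the symbols reachable from the start symbol are constructed. There are three kinds of rules.

1. The start symbol expands to $[V(G),p,d_0]$ for any integer $p$ with $K/2\le p\le K$.
2. If $p\le1/\gamma$, then $[U,p,d]$ expands to any independent $p$-element subset of $U$.
3. If $d\ge1$, then $[U,p,d]\to[A,p_1,d-1]\,[B,p_2,d-1]$ for any $(A,X,B)\in\mathcal S(U)$ and $p_1+p_2=p$.

There are $O(\log m)$ levels, and each multiplies the number of sets $U$ by $2^{O_F(\log^{10}m)}$. Each symbol has at most $m^{1/\gamma}$ rules of the second kind. So the construction takes time $2^{O_F(\log^{11}m)}$.

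By induction, every yield of $[U,p,d]$ is an independent $p$-element subset of $U$. This proves the first assertion of Theorem 2.

For the second, let $S\subseteq U$ be a nonempty independent set with $|S|\le\min\{K,(8/7)^d\}$. We show by induction on $d$ that some $S'\subseteq S$ with $|S'|\ge(1-\xi)^d|S|$ is a yield of $[U,|S'|,d]$.

If $|S|\le1/\gamma$, use a rule of the second kind. Otherwise $d\ge1$. Take the separation given by Lemma 10. The sets $S\cap A$ and $S\cap B$ are nonempty, since $\xi<1/8$. Each has size at most $(8/7)^{d-1}$, and together they contain at least $(1-\xi)|S|$ vertices. Apply induction to both and combine the results by a rule of the third kind.

Every split in this derivation has two nonempty sides, so the derivation has size $O(|S|)$. Finally, $K\le m\le(8/7)^{d_0}$ and $(1-\xi)^{d_0}\ge1/2$. This proves Theorem 2. ∎

## 4 Proof of Theorem 3

In Group Steiner Tree, we are given a graph with nonnegative integer edge costs and a family of vertex sets called *groups*. We seek a cheapest tree that meets every group.

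**Proposition 11** (Halperin and Krauthgamer [14]). *For every fixed $\epsilon>0$, Group Steiner Tree on inputs of size $N$ cannot be approximated within $\log^{2-\epsilon}N$, unless NP has quasi-polynomial Las Vegas algorithms.*

Their proof is a quasi-polynomial gap reduction, so it also rules out approximation algorithms that run in quasi-polynomial time.

Take an instance of size $N$. We may assume that its optimum is positive. By trying all choices, fix a vertex $r$ of an optimal tree and a power of two $B$ between the optimum and twice the optimum. Let $\operatorname{dist}$ denote shortest-path distance, and put

$$d(u,v)=\left\lceil\frac NB\operatorname{dist}(u,v)\right\rceil.$$

This function satisfies the triangle inequality. We cover the groups in phases. Suppose that $k\ge1$ groups are still uncovered.

### Cocomparability graphs

Create a job $(g,v,b)$ for each uncovered group $g$, each $v\in g$ with $\operatorname{dist}(r,v)\le B$, and each time $b\in\{0,\dots,4N\}$. Define

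$$(g,v,b)\prec(g',v',b')\quad\Longleftrightarrow\quad b'-b>d(v,v').$$

This is a strict partial order. Let two jobs conflict when they are incomparable. The conflict graph is then a cocomparability graph with $O(N^3)$ vertices, and its independent sets are the chains.

Some chain contains exactly one job of each uncovered group. Indeed, traverse the optimal tree by a closed walk of length at most $2B$, and list one representative of each uncovered group in the order visited. For these representatives,

$$\sum_{i<k}\bigl(d(v_i,v_{i+1})+1\bigr)\le2N+2k\le4N,$$

so suitable times exist.

Conversely, the vertices of any chain lie on a walk of length at most $4N\cdot B/N=4B$. Together with a path to $r$, they can be connected at cost at most $5B$.

There is one *main* agent, with utility $1$ for every job. If group $g$ has $n_g$ jobs, add $n_g-1$ *guards*. They have utility $k$ for the jobs of $g$ and utility $0$ for all others.

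Give the above chain to the main agent, and one remaining job of $g$ to each guard of $g$. This allocation has value $k$. A $\rho$-approximation therefore returns an allocation of value at least $k/\rho>0$.

In that allocation every guard holds a job of her group. So the main agent holds at most one job of each group, and her chain meets at least $k/\rho$ groups. We connect these groups to $r$ at cost at most $5B$ and start the next phase.

After $\lfloor\rho\ln N\rfloor+1$ phases every group is covered. This gives an $O(\rho\log N)$-approximation for Group Steiner Tree. For $\rho=O(\log^{1-\epsilon}N)$, it contradicts Proposition 11 applied with $\epsilon/2$.

### Cographs

For a set $Z$ of the above jobs, define a cograph $Q_i(Z)$ whose vertices are copies of jobs. Let $Q_0(Z)$ be empty. Let $Q_{i+1}(Z)$ be the complete join, over all $z\in Z$, of the disjoint unions

$$Q_i(\{y\in Z:y\prec z\})\ \uplus\ \{z\}\ \uplus\ Q_i(\{y\in Z:z\prec y\}).$$

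By induction, every independent set of $Q_i(Z)$ projects injectively to a chain. Splitting at a median shows that every chain in $Z$ with fewer than $2^i$ elements is such a projection.

Use $Q_i(Z)$ as the conflict graph, where $Z$ is the set of all jobs and $i=\lceil\log_2(N+1)\rceil$. Each copy inherits its group, and the agents are defined as before. The analysis is unchanged.

The new instance has $m\le(3|Z|)^i$ jobs, so $\log m=O(\log^2N)$. A ratio of $\log^{1/2-\epsilon}m=O(\log^{1-2\epsilon}N)$ in quasi-polynomial time again contradicts Proposition 11. ∎

## 5 Conclusion

When the conflict graph excludes a fixed induced minor, the partial variants of conflict-free fair allocation have a polylogarithmic approximation in quasi-polynomial time, for any number of agents. Under a standard assumption, a polylogarithmic loss is already necessary on cographs.

Three questions remain. First, we do not determine the right exponent: on cocomparability graphs our bounds are $\log^{1-\epsilon}m$ and $O(\log^5m)$. Second, our algorithm is not polynomial, and we do not know whether the same classes admit an $m^\epsilon$-approximation in polynomial time. Third, perfect graphs exclude no induced minor, and our method does not give a polylogarithmic ratio for them, or even for comparability graphs.
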